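# Worst-Case Hardness of the Exact Selective Window Test for a Change in Slope

Claude

*Autonomous unpublished manuscript*

## Abstract

Jewell, Fearnhead and Witten (2022) test for a change in mean near an estimated changepoint using a Gaussian distribution truncated to a union of intervals, which they compute by dynamic programming. They ask whether this extends to changes in slope estimated by $\ell_0$-penalized continuous piecewise linear regression. We prove worst-case lower bounds for that extension. The data are $T$ equally spaced observations, and the statistic compares the least squares slopes in two windows of fixed size $h$.

For every $h\ge2$, the truncation set can have $2^{\Omega(T)}$ intervals. This is tight up to the constant in the exponent, whereas the number is polynomial without the continuity constraint. For every $h\ge3$, each of the intervals can have null probability at most $2^{-\Omega(\sqrt T)}$ while their union has probability bounded away from zero. Also for $h\ge3$, deciding exactly whether the test rejects is #P-hard. So, unless the polynomial hierarchy collapses, the exact test cannot be carried out in polynomial time even if fitting the model is free. The examples are finely tuned, and do not rule out approximate methods or fast computation on typical data.

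## 1 Introduction

A changepoint analysis often ends with a test of each detected change. Because the same data selected the hypothesis, a valid test has to account for the selection. Selective inference does so by conditioning (Fithian et al., 2014; Lee et al., 2016), and its practical reach depends on whether the conditional distribution can be computed.

We work with the model
$$Y_t\sim N(\mu_t,\sigma^2)\quad\text{independently},\qquad t=1,\dots,T.$$
For piecewise constant $\mu$, Hyun et al. (2021) condition on enough information to make the selection event a polyhedron. Jewell et al. (2022) replace that event by the event that the one changepoint under test was detected. This leaves a one-dimensional set $\mathcal S$ to be found, and they give algorithms that find it for binary segmentation and $\ell_0$ segmentation. Related sets are computed by Duy et al. (2020), and Carrington and Fearnhead (2023) use the computation of $\mathcal S$ as a subroutine.

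A natural next case is a continuous piecewise linear mean, estimated with an $\ell_0$ penalty on changes in slope (Fearnhead et al., 2019). In their Section 8.2, Jewell et al. (2022) leave this case open, noting that continuity couples the segments. We show that this coupling is a real obstruction. For the statistic that compares the slopes in windows of size $h$ on the two sides of the changepoint, the following hold in the worst case.

1. The set $\mathcal S$ is too large to list. It can have $2^{\Omega(T)}$ intervals, even for $h=2$.
2. Listing only its important parts does not help. For $h\ge3$, its probability can be spread over $2^{\Omega(\sqrt T)}$ intervals, each of them negligible.
3. Avoiding $\mathcal S$ does not help either. For $h\ge3$, deciding exactly whether $p\le\alpha$ is #P-hard.

We know of no earlier lower bound for this test. For the graph fused lasso, Chen et al. (2023) give an exponential upper bound on the number of intervals and observe far fewer in practice. The closest lower bounds concern parametric optimization. Regularization paths can have exponentially many pieces (Mairal and Yu, 2012; Gärtner et al., 2012), and parametric shortest paths can have quasi-polynomially many (Carstensen, 1983; Gajjar and Radhakrishnan, 2019). Those constructions choose a design matrix or a weighted graph. Here the design is fixed, the parameter moves at most $2h$ observations, and we count changes in the status of one prescribed timepoint.

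Two of our ingredients are familiar. Iterating a two-branch map to produce exponentially many oscillations was used by Telgarsky (2016) for neural networks. Encoding a counting problem as the measure of a knapsack constraint is in the spirit of Dyer and Frieze (1988). Our contribution is to make a least squares fit on a regular grid perform these computations and report the answer at one changepoint.

Section 2 defines the estimator and the test, and Section 3 states the results. Sections 4 and 5 give the construction on which all three lower bounds rest. Section 6 discusses a consequence and the limitations. Most proofs are in the Supplementary Materials that follow the references. Throughout, $c$ and $C$ are positive absolute constants whose values may change, and constants in $O(\cdot)$ are absolute unless stated otherwise.

## 2 Background

### 2.1 Detection of changes in slope

Write $(Df)_t=f_{t-1}-2f_t+f_{t+1}$, and say that $f$ has a *kink* at $t$ if $(Df)_t\ne0$. For a set of *knots* $K\subseteq\{2,\dots,T-1\}$, let $V(K)$ be the space of vectors whose kinks all lie in $K$. The estimated changepoints $\mathcal M(y)$ minimize
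$$\mathrm{Cost}(K;y)=\min_{f\in V(K)}\|y-f\|^2+\lambda|K| \tag{1}$$
over $K$. Ties are broken by a fixed ordering of the sets $K$, and our lower bounds do not depend on the ordering. The CPOP algorithm of Fearnhead et al. (2019) solves (1) exactly.

Rescaling $y$ is equivalent to changing $\lambda$. All our constructions take $\lambda=70$.

### 2.2 Inference on a changepoint post-detection

Let $\hat\tau\in\mathcal M(y)$ and $h\ge2$, with $h\le\hat\tau\le T-h$. The window statistic of Jewell et al. (2022) compares the means on $(\hat\tau-h,\hat\tau]$ and $(\hat\tau,\hat\tau+h]$. We compare the least squares slopes on the same windows. Shiraishi et al. (2023b) also test for a trend change with a difference of slopes. Up to a positive factor, the statistic is $\nu^\top y$, where
$$\nu_{\hat\tau-j}=\nu_{\hat\tau+1+j}=\frac{h-1}{2}-j,\qquad j=0,\dots,h-1, \tag{2}$$
and the other entries of $\nu$ are zero.

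To test $\nu^\top\mu=0$, we condition on $\hat\tau\in\mathcal M(Y)$ and on the component of $Y$ orthogonal to $\nu$. That component is independent of $\nu^\top Y$. Hence, as in Section 3.2 of Jewell et al. (2022), the $p$-value is
$$p=\Pr\left(|\phi|\ge|\nu^\top y|\ \middle|\ \phi\in\mathcal S\right),\qquad \phi\sim N(0,\sigma^2\|\nu\|^2), \tag{3}$$
where
$$\mathcal S=\{\phi:\hat\tau\in\mathcal M(y'(\phi))\},\qquad y'(\phi)=y+\frac{\phi-\nu^\top y}{\|\nu\|^2}\,\nu. \tag{4}$$

### 2.3 Toy example illustrating a tie between two fits

On the timepoints $-L,\dots,L$, consider a tent with a notch in its top:
$$\psi_t=4(L-|t|)-9(2-|t|)_+ .$$
It is fitted perfectly with the knots $K_{\rm I}=\{-2,0,2\}$, at cost $3\cdot70=210$.

It can also be fitted by the flat-topped tent $\min\{4(L-|t|),\,4L-12\}$, whose knots are $K_{\rm II}=\{-3,3\}$. The residual $r$ equals $(4,-1,-6,-1,4)$ on $-2,\dots,2$ and is zero elsewhere. It is orthogonal to $V(K_{\rm II})$ and has $\|r\|^2=70$, so this fit also costs $210$.

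**Proposition 1.** *For all sufficiently large $L$, every knot set other than $K_{\rm I}$ and $K_{\rm II}$ has cost strictly greater than $210$ on $\psi$.*

The two fits agree away from the notch. Many copies of $\psi$ can therefore be joined together, each supplying a binary choice that a small perturbation can decide.

## 3 Three lower bounds for the window test

### 3.1 The number of intervals in $\mathcal S$

We begin with two upper bounds for comparison.

**Proposition 2.** *(a) The set $\mathcal S$ in (4) has at most $4^T$ connected components.*

*(b) If (1) is replaced by penalized least squares with a separate line on each segment, then $\mathcal S$ has $T^{O(1)}$ components. The same holds for piecewise constant fits with the difference of window means as the statistic.*

**Theorem 1.** *Let $h\ge2$, $T\ge Ch$ and $\lambda>0$. There exist $y\in\mathbb R^T$ and $\hat\tau\in\mathcal M(y)$ such that $\mathcal S\cap[-|\nu^\top y|,|\nu^\top y|]$ has at least $2^{cT}$ connected components.*

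The worst case is thus $2^{\Theta(T)}$ with the continuity constraint and polynomial without it. The early stopping rule in Proposition 4 of Jewell et al. (2022) skips only values of $\phi$ outside $[-|\nu^\top y|,|\nu^\top y|]$, so it does not avoid this growth.

### 3.2 The probability of each interval

One might hope that a few intervals always carry most of the probability. This is false.

**Theorem 2.** *Let $h\ge3$, $T\ge Ch$ and $\lambda>0$. There exist $y\in\mathbb R^T$, $\hat\tau\in\mathcal M(y)$ and $\sigma>0$ such that $\Pr(\phi\in\mathcal S)\ge c$, while every interval contained in $\mathcal S$ or in its complement has probability at most $2^{-c\sqrt T}$.*

This limits methods that explore intervals one at a time and bound $p$ by allowing the unexplored region to be arbitrary, as in Shiraishi et al. (2023a). Any point of $\mathcal S$ can serve as the observed value, so take one that is a large constant number of standard deviations from zero. Then $p\le\alpha/2$. Yet $2^{c\sqrt T/2}$ explored intervals cover probability only $o(1)$, so the resulting upper bound on $p$ is still $1-o(1)$.

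### 3.3 The complexity of the test

Theorems 1 and 2 concern algorithms that work with intervals. The next result applies to every algorithm.

**Theorem 3.** *Fix $h\ge3$, $\lambda=70$ and a rational $\alpha\in(0,1)$. The following problem is #P-hard under polynomial-time Turing reductions. Given rational $y$ and $\sigma^2$ in binary, the set $\mathcal M(y)$, and $\hat\tau\in\mathcal M(y)$, decide whether the $p$-value (3) is at most $\alpha$.*

The cost of a given knot set can be evaluated in polynomial time, so (1) can be solved in polynomial time with an NP oracle. By Toda (1991), the polynomial hierarchy is contained in $\mathrm P^{\#\mathrm P}$. A polynomial-time algorithm for the test would therefore collapse the hierarchy to $\mathrm P^{\mathrm{NP}}$, *even if it could call an exact solver for (1) at unit cost*.

### 3.4 Intuition for the construction

Place $n$ copies of the toy example in a chain beside the window. Changing $\phi$ moves the fitted value at the near end, and continuity passes this movement along the chain. Each copy picks one of its two fits according to whether the incoming value exceeds a threshold. It then passes on an affine function of that value.

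The movement shrinks rapidly with distance. After rescaling, however, the passed values follow the orbit of an expanding map. The $n$ choices are thus the digits of $\phi$ in a number system.

The distant digits have a minute effect on the cost. To make them matter at $\hat\tau$, we put a mirror image of the chain on the other side. A knot at $\hat\tau$ activates one chain, and a knot at $\hat\tau+1$ activates the other. By symmetry the two costs cancel exactly, apart from small prices that we attach to the digits. Whether $\hat\tau$ is detected is then a linear threshold function of the digits, with weights of our choosing.

## 4 A time series whose fit iterates an expanding map

Until Section 5.2, we minimize (1) only over knot sets that contain a prescribed set $F$ of *forced knots*, and we do not charge for those knots.

The series is built from blocks. Adjacent blocks share an endpoint, called a *junction*, which is a forced knot with data value zero. Inner products on a block give weight $1/2$ to its two endpoints, so that squared errors add over blocks.

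### 4.1 A single cell

Fix a sufficiently large absolute constant $L$, and let $m$ be an integer that exceeds a sufficiently large absolute constant. A *cell* is a block with timepoints $-L-2m,\dots,L+2m$ and forced knots at $\pm L,\pm(L+2),\dots,\pm(L+2m)$. Its *core* is $[-L,L]$. We extend $\psi$ by zero to the whole cell.

A cell has two *states* $e\in\{0,1\}$. Their unforced knot sets $K_0,K_1$ are $K_{\rm I},K_{\rm II}$ in some order. Given data on the cell, let $Q_e(x,x')$ be the least penalized cost in state $e$ when the fit has end values $x$ and $x'$.

Let $\delta$ be the largest power of $1/2$ that is at most $(3-2\sqrt2)^m$. Taking $m$ large makes $\delta$ as small as we need.

**Proposition 3.** *(a) The quadratic part of $Q_e$ is $a_e(x^2+x'^2)+2b_exx'$, where $a_e$ and $b_e$ are rational and do not depend on the data. The states can be labeled so that*
$$a_e=2^{-1/2}+O(\delta^2),\qquad c\delta^2\le|b_e|\le C\delta^2,\qquad c\delta^2\le a_1-a_0\le C\delta^2 .$$

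*(b) There is a number $C_m\le2^{m^{O(1)}}$ with the following property. Let $v_0,v_1,v_0',v_1',\pi_0$ be rationals of absolute value at most $\kappa\le1/C_m$. We can compute rational data $y$ on the cell, zero at its endpoints and with $\|y-\psi\|\le C_m\kappa$, such that*
$$Q_e(x,x')=a_e(x^2+x'^2)+2b_exx'+v_ex+v_e'x'+e\,\hat\pi_0+\mathrm{const}.$$
*The constant does not depend on $e$, and $\hat\pi_0$ approximates $\pi_0$ to any requested accuracy. The time is polynomial in $m$, the input length and the number of bits of accuracy.*

### 4.2 A chain of cells

Define
$$\omega=\frac{|b_1|}{|b_0|+|b_1|},\qquad \beta=\frac{\omega|b_0|}{2a_0},\qquad k_e=-\frac{b_e}{2a_0\beta}.$$
Then $\beta=O(\delta^2)$, $|k_0|=1/\omega$ and $|k_1|=1/(1-\omega)$. Also, $\omega_*\le\omega\le1-\omega_*$ for a rational absolute constant $\omega_*>0$.

Let $J_0=[0,\omega]$ and $J_1=[\omega,1]$. Choose $q_e$ so that $g_e(X)=k_eX+q_e$ maps $J_e$ onto $[0,1]$.

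For a *pattern* $\varepsilon\in\{0,1\}^n$ and a point $\xi$, put $\xi_0=\xi$ and $\xi_i=g_{\varepsilon_i}(\xi_{i-1})$. The *cylinder* of $\varepsilon$ is the interval
$$J_\varepsilon=\{\xi:\xi_{i-1}\in J_{\varepsilon_i}\text{ for }i=1,\dots,n\}.$$
The cylinders of depth $n$ tile $[0,1]$, and $|J_\varepsilon|=\prod_i|J_{\varepsilon_i}|$. For $\xi\in J_\varepsilon$,
$$\operatorname{dist}(\xi_{i-1},\{0,\omega,1\})\ge\omega_*\operatorname{dist}(\xi_i,\{0,1\}). \tag{5}$$

Now join $n\ge2$ cells, and let $x_0,\dots,x_n$ be the fitted values at their endpoints. Take a small $R_0>0$ and set $R_i=R_0\beta^i$. By Proposition 3(b), we can give cell $i$ the following cost, up to a constant:
$$Q_{i,e}(x,x')=a_e(x^2+x'^2)+2b_exx'-4a_0R_iq_ex'+e(\pi_i-\delta R_{i-1}x).$$
We require only that the *prices* $\pi_i$ satisfy
$$|\pi_i-\delta\omega R_{i-1}^2|\le\delta^2R_{i-1}^2 . \tag{6}$$

The block attached at $x_0$ will contribute a quadratic in $x_0$. This leads to the objective
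$$H(x,\varepsilon;u)=\bar a x_0^2-2(\bar a+a_0)R_0u\,x_0+\sum_{i=1}^nQ_{i,\varepsilon_i}(x_{i-1},x_i)+\tfrac12x_n^2, \tag{7}$$
where $\bar a\ge0$. The last term restores full weight to the outer endpoint. We call $u$ the *input*, and call a pattern *optimal* if it minimizes $\min_xH(x,\varepsilon;u)$.

**Proposition 4.** *There is an absolute constant $C_*$ such that the following hold for all $n\ge2$.*

*(a) If $|u|\ge C_*/\delta$, then the unique optimal pattern is $(0,\dots,0)$.*

*(b) For each $\varepsilon$ there is an affine map $U_\varepsilon$, not depending on $R_0$ or the prices, with $|U_\varepsilon(\xi)-\xi|\le C_*\delta$ on $J_\varepsilon$. Call $\xi\in J_\varepsilon$* regular *if $|\xi_i-\omega|\ge C_*\delta$ for $0\le i<n$. If $\xi$ is regular, then $\varepsilon$ is the unique optimal pattern at the input $U_\varepsilon(\xi)$.*

Here $\delta$ need not shrink as $n$ grows. This allows cells of constant length, and gives the exponent $cT$ in Theorem 1.

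## 5 Characterization of $\mathcal S$ for two mirror-image chains

### 5.1 The central block

Shift time so that $\hat\tau=0$, and let $N=2(m+h)+1$. The *central block* has timepoints $-N,\dots,N+1$, with forced knots at the negative odd points and the positive even points. Its data are $y^{\rm c}+s\nu$, where
$$y^{\rm c}_0=y^{\rm c}_1=12,\qquad y^{\rm c}_{-2}=y^{\rm c}_3=1,$$
and the other entries of $y^{\rm c}$ are zero. The block, its forced knots and its data are symmetric under $t\mapsto1-t$.

**Proposition 5.** *Suppose that the only unforced knot in the block is $1$, and that the fit has value $x$ at the left end and $\tilde x$ at the right end. Then the least cost of the block is*
$$a_{\rm on}x^2-2\gamma sx+a_{\rm off}\tilde x^2-2(d+\tilde\gamma s)\tilde x+G(s),$$
*where the coefficients are rational and*
$$a_{\rm on},a_{\rm off}\ge\tfrac12,\qquad \gamma\ne0,\qquad 0<|d|\le2\cdot5^{-m},\qquad G(0)\le95.$$
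*If the only unforced knot is $0$, the same formula holds with $x$ and $\tilde x$ exchanged. At $s=0$, every other set of unforced knots has cost at least $140$.*

### 5.2 Reading the digits at $\hat\tau$

Attach a chain to each end of the central block, numbering the cells outward. Parametrize the data by $s=s_1u$, where $s_1=(a_{\rm on}+a_0)R_0/\gamma$.

With a knot at $1$, the left chain is *active*: its objective is (7) with $\bar a=a_{\rm on}$ and input $u$. The right chain has $\bar a=a_{\rm off}$ and input
$$\tilde u=\frac{d+\tilde\gamma s_1u}{(a_{\rm off}+a_0)R_0}. \tag{8}$$
With a knot at $0$, the roles are reversed. From now on, $U_\varepsilon$ refers to $\bar a=a_{\rm on}$.

**Proposition 6.** *Let $h\ge2$ and $w\in\mathbb Z^n$. There is a line of datasets $y(u)=y(0)+us_1\nu$, with $y(0)$ and $s_1\neq0$ rational, that has the following properties.*

*(a) The series has length $O(nm+h)$ and can be padded to any greater length. It is computable in time polynomial in its length and the bit length of $w$.*

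*(b) Suppose that $u=U_\varepsilon(\xi)$ for a regular $\xi\in J_\varepsilon$, and that $w^\top\varepsilon\ne0$. Then the unrestricted problem (1) has a unique solution. Its active chain has pattern $\varepsilon$, its other chain has pattern zero, and*
$$\hat\tau\in\mathcal M(y(u))\iff w^\top\varepsilon<0 .$$

*(c) If $h\ge3$, we can also arrange that $\nu^\top y(u_0)=0$, where $u_0$ is the midpoint of $J_1$.*

If the observed data lie on this line, then it coincides with the line $y'(\phi)$ in (4), and $\phi$ is a nonconstant affine function of $u$.

### 5.3 Counting the intervals

Theorem 1 now follows from a counting argument. Fix $m$ to be a constant with $C_*\delta\le\omega_*^4$, and let $n=2j+1$.

Two of the four cylinders of depth two contain neither $0$ nor $1$. Consider the $2^j$ patterns that consist of the digit $1$ followed by $j$ words, each of which is the word of one of these two cylinders. For each such pattern $\varepsilon$, take the point $\xi\in J_\varepsilon$ with $\xi_n=1/2$.

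The points $\xi_1,\xi_3,\dots,\xi_n$ are at distance at least $\omega_*^2$ from $\{0,1\}$. Applying (5) once or twice gives $|\xi_i-\omega|\ge\omega_*^4$ for every $i<n$. So $\xi$ is regular. The $2^j$ inputs $u_\varepsilon=U_\varepsilon(\xi)$ are distinct, because their unique optimal patterns differ. They do not depend on $w$.

Sort these inputs. Consecutive patterns differ, so some coordinate $i\ge2$ changes at least $(2^j-1)/n$ times along the list. Apply Proposition 6 with $w_1=-1$, $w_i=2$ and all other weights zero. Then $\hat\tau$ is detected at $u_\varepsilon$ exactly when $\varepsilon_i=0$. The listed inputs at which it is detected therefore meet at least $(2^j-1)/(2n)$ components of $\mathcal S$.

Among those inputs, choose one that maximizes $|\nu^\top y(u_\varepsilon)|$, and take $y(u_\varepsilon)$ as the observed data. All of them then correspond to values of $\phi$ in $[-|\nu^\top y|,|\nu^\top y|]$. Since $m$ is constant and $T\ge Ch$, we can take $n\ge cT$. This proves Theorem 1.

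Theorems 2 and 3 use the same construction with longer cells. Their proofs are in Section D.

## 6 Discussion

### 6.1 A consequence for detection

Take $h=2$ and $w=(1,0,\dots,0)$ in Section 5.3. At each input $u_\varepsilon$, the left chain is active with pattern $\varepsilon$. Yet the data to the left of the central block do not depend on $u$.

Hence one initial stretch of data has $2^{cT}$ different knot sets, each of which extends to the unique optimum for some continuation of the data. An exact algorithm that reads from left to right and keeps an explicit list of candidate knot sets must retain all of them. In particular, CPOP takes exponential time and space in the worst case on equally spaced data. This does not show that solving (1) is NP-hard.

### 6.2 Scope of the results

**Typical data.** Our data are finely tuned, and in Theorems 2 and 3 the ratio $\lambda/\sigma^2$ is very large. We prove nothing about expected running time under Gaussian noise with $\lambda$ of order $\sigma^2\log T$.

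**Approximation.** The reduction in Theorem 3 uses values of $p$ that are exponentially close to $\alpha$. It does not exclude computing $p$ to a few digits. Indeed, in the example of Theorem 2, sampling $\phi$ and refitting estimates $p$ to fixed accuracy, with high probability, from a constant number of fits. Sampling can thus succeed where every method that lists intervals fails.

**Other tests.** The proof uses the symmetry of (2) about $\hat\tau+1/2$. It also relies on the other changepoints being free to move as $\phi$ varies. We leave open the complexity for contrasts without this symmetry, and for the test that conditions on all of $\mathcal M(y)$.

# Supplementary Materials

## A Details related to Sections 2 and 3

### A.1 Proof of Proposition 1

Four or more knots cost at least $280$. Three knots cost $210$ only if the fit is perfect, which requires $K=K_{\rm I}$.

Suppose, then, that for infinitely many $L$ there is a set $K^{(L)}\ne K_{\rm II}$ with at most two knots and cost at most $210$. Subtract $4L-18$ from the data and from the fits. The data become
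$$\bar\psi_t=18-4|t|-9(2-|t|)_+,$$
which does not depend on $L$.

The residuals are bounded. So along a subsequence, $|K^{(L)}|$ equals a constant $k\le2$ and the fits converge pointwise to a sequence $f$ on $\mathbb Z$. Every kink of $f$ eventually lies in $K^{(L)}$. By Fatou's lemma,
$$\sum_t(\bar\psi_t-f_t)^2\le210-70k.$$
Since this sum is finite, $f$ has a kink, equals $18+4t$ up to its first kink, and equals $18-4t$ from its last kink on.

If $f$ has only one kink, then $f_t=18-4|t|$ and the sum is $486$, which is too large. So $f$ has two kinks $t_1<t_2$, and the sum is at most $70$.

If $t_1\ge-1$, the term at $t=-1$ is $(5-14)^2=81$. Hence $t_1\le-2$, and similarly $t_2\ge2$. Thus $f$ is affine on $[-2,2]$, where $\bar\psi=6+r$. These five terms already sum to at least $70$, with equality only if $f=6$ there. So $f=6$ on $[t_1,t_2]$, which forces $t_1=-3$ and $t_2=3$. Then $K^{(L)}=K_{\rm II}$ eventually, a contradiction. ∎

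### A.2 Proof of Proposition 2

(a) Each of the $2^{T-2}$ knot sets has a cost that is a polynomial of degree at most two in $\phi$. Two different such polynomials agree at no more than two points. The set $\mathcal M(y'(\phi))$ is constant between consecutive points of agreement.

(b) The timepoints $\hat\tau-h$, $\hat\tau$ and $\hat\tau+h$ divide the series into at most four stretches, and $\nu$ is affine on each. A segment inside one stretch has a cost that does not depend on $\phi$. Every segmentation has at most three other segments.

Group the segmentations according to these other segments. There are $O(T^6)$ groups. Costs within a group differ by constants, so each group has a single preferred member for all $\phi$. Now apply the argument of (a) to these members. For changes in mean, replace "affine" by "constant". ∎

## B Details related to Section 4

### B.1 Proof of Proposition 3

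Let $V_e$ be the space of fits on the cell in state $e$, and let $V_e^0$ be the subspace with zero end values. Let $\chi_e,\chi_e'\in V_e$ be orthogonal to $V_e^0$, with end values $(1,0)$ and $(0,1)$. Let $P_e$ project onto the orthogonal complement of $V_e^0$. Then
$$Q_e(x,x')=\|x\chi_e+x'\chi_e'\|^2-2x\langle y,\chi_e\rangle-2x'\langle y,\chi_e'\rangle+\|P_ey\|^2+70|K_e|. \tag{9}$$
Both states are symmetric under reflection, so the quadratic part has the stated form. Its coefficients are rational.

**Part (a): the core.** A linear segment of length $\ell$ with end values $x,x'$ has weighted squared norm
$$\frac{2\ell^2+1}{6\ell}(x^2+x'^2)+2\,\frac{\ell^2-1}{6\ell}\,xx'. \tag{10}$$
Sum (10) over the segments of the core, and minimize over the values at the interior knots. This gives a form $a(x^2+x'^2)+2bxx'$, with rational eigenvalues $z^\pm=a\pm b$.

The two outer segments have length $\ell\ge L-3$, and the smaller eigenvalue of (10) is $(\ell^2+2)/(6\ell)$. So $z^\pm>1$ when $L\ge9$.

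The interior Gram matrix is tridiagonal. Hence $|b|$ is the product of the off-diagonal coefficients of the segments, divided by the determinant of that matrix. The segment lengths are $(L-2,2,2,L-2)$ for $K_{\rm I}$ and $(L-3,6,L-3)$ for $K_{\rm II}$. As $L\to\infty$, the two values of $|b|$ are therefore asymptotic to
$$\frac{(L/6)^2(1/4)^2}{(L/3)^2(3/2)}=\frac1{96}\qquad\text{and}\qquad\frac{(L/6)^2(35/36)}{(L/3)^2}=\frac{35}{144}.$$
We fix $L\ge9$ so that Proposition 1 holds and these two values are nonzero and different.

**Part (a): the extension.** Add a segment of length two at each end. In the coordinates $(x\pm x')/\sqrt2$, the minimization separates. By (10), each eigenvalue $z$ is replaced by
$$\frac34-\frac{1/16}{z+3/4}=\frac{3z+2}{4z+3}.$$
Put $z_*=2^{-1/2}$, $\rho=3-2\sqrt2$ and $\Gamma(z)=(z-z_*)/(z+z_*)$. This replacement multiplies $\Gamma(z)$ by $\rho^2$. After $m$ steps,
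$$a_e=z_*+z_*\rho^{2m}\{\Gamma(z_e^+)+\Gamma(z_e^-)\}+O(\rho^{4m}),$$
$$b_e=z_*\rho^{2m}\{\Gamma(z_e^+)-\Gamma(z_e^-)\}+O(\rho^{4m}).$$
Since $z_e^+\ne z_e^-$, the first two claims follow.

For the third, it suffices to show that $\Gamma(z^+)+\Gamma(z^-)$ differs between the states. Write $\Pi=z^+z^->1$ and $\Sigma=z^++z^-$. Then
$$\frac1{\Gamma(z^+)+\Gamma(z^-)}=\frac{\Pi+1/2}{2\Pi-1}+\frac{1}{\sqrt2}\cdot\frac{\Sigma}{2\Pi-1}.$$
Because $\Pi$ and $\Sigma$ are rational and $\sqrt2$ is not, this number determines $\Pi$ and then $\Sigma$. It therefore determines $|z^+-z^-|=2|b|$, which differs between the states. We label as state $0$ the one with the smaller sum.

**Part (b).** We first show that $\chi_0,\chi_0',\chi_1,\chi_1'$ are linearly independent. Suppose that $f$ lies in the span of each pair. The sets $K_{\rm I}$ and $K_{\rm II}$ are disjoint, so $f$ is affine on the core.

In the state with knots $K_{\rm I}$, the vector $f$ is orthogonal to the hat functions at $-2$ and $2$. These have different centroids, so $f=0$ on the core. Orthogonality to the hat functions at $\pm L,\pm(L+2),\dots$ then gives $f=0$ on each successive outer segment. This proves independence.

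Any combination of the four vectors is affine on the first three and last three points of the cell. So the vectors remain independent when the two end coordinates are deleted.

We can therefore solve for a rational vector $\zeta$, zero at the endpoints, such that
$$-2\langle\zeta,\chi_e\rangle=v_e,\qquad -2\langle\zeta,\chi_e'\rangle=v_e',\qquad e=0,1.$$
The coefficients of this system have bit length polynomial in $m$. Its least-norm solution thus satisfies $\|\zeta\|\le2^{m^{O(1)}}\kappa$.

Take $y=(1+\theta)\psi+\zeta$. By Section 2.3, $\psi$ is orthogonal to all four vectors, so the linear terms in (9) are as required for every $\theta$. Also, $P_e\psi$ is $0$ for $K_{\rm I}$ and $r$ for $K_{\rm II}$.

For $|\theta|\le1/2$ and $\|\zeta\|\le1$, the constant term for $K_{\rm II}$ minus that for $K_{\rm I}$ is thus a quadratic in $\theta$ of the form
$$140\theta+70\theta^2+O(\|\zeta\|).$$
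For $C_m$ large enough, it takes the required value $\pm\pi_0$ at some $\theta=O(\kappa+\|\zeta\|)$. Bisection gives a rational approximation to any requested accuracy. ∎

### B.2 Proof of Proposition 4

**Step 1: the fit for a fixed pattern.** For fixed $\varepsilon$, the function (7) is strictly convex in $x$. Let $X_i=X_i^\varepsilon(u)=x_i/R_i$ be its rescaled minimizer. The normal equations are
$$(\bar a+a_{\varepsilon_1})X_0+\beta b_{\varepsilon_1}X_1=(\bar a+a_0)u+\varepsilon_1\delta/2, \tag{11}$$
$$(a_{\varepsilon_i}+a_{\varepsilon_{i+1}})X_i+\beta b_{\varepsilon_{i+1}}X_{i+1}=2a_0\,g_{\varepsilon_i}(X_{i-1})+\varepsilon_{i+1}\delta/2\qquad(1\le i<n), \tag{12}$$
$$(a_{\varepsilon_n}+\tfrac12)X_n=2a_0\,g_{\varepsilon_n}(X_{n-1}). \tag{13}$$
They involve neither $R_0$ nor the prices.

Choose an absolute constant $C_1$ such that $2(1+|g_e(X)|)\le C_1(1+|X|)$ for all $X$ and $e$. We claim that
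$$1+|X_i|\le C_1(1+|X_{i-1}|)\qquad(1\le i\le n). \tag{14}$$
For $i=n$, this follows from (13). Suppose it holds for $i+1$. Then (12) and $\beta b_e=O(\delta^4)$ give
$$|X_i-g_{\varepsilon_i}(X_{i-1})|\le C\delta+C\delta^2|X_i|.$$
For small $\delta$, this implies (14) for $i$. Substituting (14) back, and treating (11) in the same way, we obtain
$$X_0=u+O(\delta)(1+|u|),\qquad X_i=g_{\varepsilon_i}(X_{i-1})+O(\delta)(1+|X_{i-1}|)\quad(1\le i<n). \tag{15}$$

**Step 2: a necessary condition for optimality.** Hold $x$ at this minimizer. By (6) and (14),
$$\frac{(Q_{i,1}-Q_{i,0})(x_{i-1},x_i)}{R_{i-1}^2}=\delta(\omega-X_{i-1})+\{a_1-a_0+O(\delta^4)\}X_{i-1}^2+O(\delta^2).$$
If $\varepsilon$ is optimal, changing one digit cannot reduce $H$. Recall that $c\delta^2\le a_1-a_0\le C\delta^2$. So there is an absolute constant $C_2$ such that every optimal pattern obeys two rules.

- **Rule 1.** If $|X_{i-1}|\le2$ and $|X_{i-1}-\omega|\ge C_2\delta$, then $\varepsilon_i=1\{X_{i-1}>\omega\}$.
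- **Rule 2.** If $|X_{i-1}|\ge C_2/\delta$, then $\varepsilon_i=0$.

**Step 3: part (a).** We have $|k_e|\ge1/(1-\omega_*)>1$. If $|u|\ge C_*/\delta$, then (15) gives $|X_0|\ge|u|/2$ and $|X_i|\ge|X_{i-1}|$ for $1\le i<n$. Provided that $C_*\ge2C_2$, Rule 2 forces every digit of an optimal pattern to be zero.

**Step 4: the map $U_\varepsilon$.** In the variables $x_i$, the normal equations have a positive definite tridiagonal matrix with nonzero off-diagonal entries. Every entry of its inverse is then nonzero. So $X_{n-1}^\varepsilon(u)$ is a nonconstant affine function of $u$.

Define $U_\varepsilon(\xi)$ to be the input at which $X_{n-1}^\varepsilon=\xi_{n-1}$. This is an affine function of $\xi$.

For $\xi\in J_\varepsilon$, let $E_i=|X_i^\varepsilon-\xi_i|$ at this input. By (15),
$$(|k_{\varepsilon_i}|-C\delta)E_{i-1}\le E_i+C\delta\qquad(1\le i<n).$$
The factor on the left is at least $1+c$, and $E_{n-1}=0$. Hence $E_i=O(\delta)$ for all $0\le i<n$, uniformly in $n$. The first part of (15) then gives $U_\varepsilon(\xi)=\xi+O(\delta)$.

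**Step 5: uniqueness of the optimal pattern.** Let $\xi$ be regular, and let $\varepsilon'$ be optimal at $u=U_\varepsilon(\xi)$. Suppose that $\varepsilon'$ and $\varepsilon$ share their first $i$ digits, where $0\le i<n$. We show that they share the next one.

Put $Z_j=|X_j^{\varepsilon'}-X_j^\varepsilon|$. We claim that $Z_i=O(\delta)$. For $i=0$, this is immediate from (15).

For $i\ge1$, the normal equations numbered $0,\dots,i-1$ are identical for the two patterns. Subtracting them gives
$$Z_0\le C\delta^4Z_1,\qquad Z_j\le CZ_{j-1}+C\delta^4Z_{j+1}\quad(1\le j<i).$$
For small $\delta$, induction on $j$ gives $Z_j\le\delta Z_{j+1}$ for all $j<i$. Now apply (15) to both patterns, using $|X_{i-1}^\varepsilon|\le2$:
$$Z_i\le CZ_{i-1}+C\delta\le C\delta Z_i+C\delta.$$
So $Z_i=O(\delta)$, with a constant that does not depend on $i$.

It follows that $X_i^{\varepsilon'}=\xi_i+O(\delta)$. For $C_*$ large enough, regularity and Rule 1 give
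$$\varepsilon'_{i+1}=1\{\xi_i>\omega\}=\varepsilon_{i+1}.$$
By induction on $i$, $\varepsilon'=\varepsilon$. ∎

## C Details related to Section 5

### C.1 Proof of Proposition 5

With knots at both $1$ and $2$, the fits on $t\le1$ and $t\ge2$ are unrelated. The left fit interpolates linearly between odd points, and the right fit between even points.

On each side, consider the fit that equals $1$ at the junction and is orthogonal to all fits vanishing there. Call it $\chi$ on the left and $\tilde\chi$ on the right. The decomposition (9) applies to each side, with $a_{\rm on}=\|\chi\|^2\ge1/2$ and $a_{\rm off}=\|\tilde\chi\|^2\ge1/2$.

Let $\varphi_j$ denote either $\chi_{1-2j}$ or $\tilde\chi_{2+2j}$. Orthogonality to the hat functions gives
$$\varphi_1=-5\varphi_0,\qquad \varphi_{j-1}+6\varphi_j+\varphi_{j+1}=0.$$
Since the last term of the sequence is $1$, we have $\varphi_0\ne0$. The terms alternate in sign, and $|\varphi_{j+1}|\ge5|\varphi_j|$.

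**The left side.** On $t=-3,\dots,1$,
$$y^{\rm c}=(0,1,2,8,14)+(0,0,-2,4,-2).$$
The first summand, extended by zero, is a fit that vanishes at the junction. The second is orthogonal to every fit and has squared norm $24$. Therefore $\langle y^{\rm c},\chi\rangle=0$, and the term linear in $x$ is $-2\gamma sx$ with $\gamma=\langle\nu,\chi\rangle$.

The linear interpolant of $\nu$ between odd points is orthogonal to $\chi$. Subtracting it from $\nu$ gives
$$\gamma=-\tfrac12\sum_{t\le0,\ t\text{ even}}(D\nu)_t\,\chi_t.$$
By (2), exactly two terms are nonzero.

- At $t=0$, we have $(D\nu)_0=-1$ and $|\chi_0|=2|\varphi_0|$.
- At the even member $t=-2j\le-2$ of $\{-h,-h+1\}$, we have $|(D\nu)_t|\ge(h-1)/2\ge1/2$ and $|\chi_t|=|\varphi_j+\varphi_{j+1}|/2\ge10|\varphi_0|$.

The second term is larger in absolute value, so $\gamma\ne0$.

**The right side.** Here $d=\langle y^{\rm c},\tilde\chi\rangle=\tilde\chi_3=-2\varphi_0$. This side has $m+h$ segments, so $0<|d|\le2\cdot5^{-m}$. At $s=0$, the zero fit on this side has squared error $1$. Hence $G(0)\le24+1+70=95$.

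**Other knot sets.** The case of a knot at $0$ follows by symmetry. Two or more unforced knots cost at least $140$. If neither $0$ nor $1$ is a knot, then the fit is affine on $-1,\dots,2$. At $s=0$ the data there are $(0,12,12,0)$, so the squared error is at least $144$. ∎

### C.2 Proof of Proposition 6

Call a set $K\supseteq F$ *admissible* if each cell is in one of its two states and the unforced knots of the central block are $\{0\}$ or $\{1\}$.

**Step 1: only admissible sets can be optimal.** First consider the base data, in which every cell carries $\psi$ and $s=0$. Setting the fit to zero at all block endpoints shows that every admissible set costs at most
$$B=G(0)+420n.$$

For a lower bound, fit each block separately with free end values. A cell costs at least $210$. If it is in neither state, it costs at least $210+\Delta_0$ for an absolute constant $\Delta_0\in(0,1]$. This follows from Proposition 1, since any unforced knot outside the core adds $70$.

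The central block costs at least $G(0)-2d^2$ if its unforced knots are $\{0\}$ or $\{1\}$, and at least $140$ otherwise. For large $m$ we have $2d^2\le\Delta_0/2$. So every inadmissible set containing $F$ costs at least $B+\Delta_0/2$.

The square root of the cost of a fixed set is $1$-Lipschitz in the data. Hence all minimizers over $K\supseteq F$ remain admissible under any perturbation of norm at most $c/\sqrt n$.

**Step 2: choice of $R_0$ and the prices.** Take $R_0$ to be a power of $1/2$ small enough that the following hold for all $u\in[-1,2]$ and all prices satisfying (6).

- Proposition 3(b) applies to every cell.
- The perturbations of the cells, together with $us_1\nu$, have total norm at most $c/\sqrt n$.
- The input (8) satisfies $|\tilde u|\ge C_*/\delta$.

The last condition can be met because $d\ne0$ and $s_1/R_0$ does not depend on $R_0$. All coefficients involved are rationals of polynomial bit length. So $\log(1/R_0)$ need only be polynomial in $n$, $m$ and $h$.

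Let $\eta=\delta^2R_n^2/(1+\|w\|_\infty)$. Give the left and right chains prices that satisfy
$$|\pi_i^{\rm left}-\delta\omega R_{i-1}^2|\le\frac{\eta}{4n},\qquad |\pi_i^{\rm right}-\delta\omega R_{i-1}^2-\eta w_i|\le\frac{\eta}{4n}.$$
Both sets of prices obey (6).

**Step 3: comparison of the two central knots.** Let $u=U_\varepsilon(\xi)$ with $\xi$ regular, so that $u\in[-1,2]$. For either central knot, Proposition 5 splits the cost into two objectives of the form (7), plus a term that is common to both choices.

By Proposition 4, the unique optimal patterns are $\varepsilon$ in the active chain and zero in the other. Up to additive constants, the two chains differ only in their prices. The zero pattern pays no prices. Therefore
$$(\text{least cost with knot }0)-(\text{least cost with knot }1)=\sum_i\varepsilon_i\,(\pi_i^{\rm right}-\pi_i^{\rm left}).$$
The right side is within $\eta/2$ of $\eta\,w^\top\varepsilon$. Since $w^\top\varepsilon$ is a nonzero integer, this proves (b) among sets containing $F$.

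**Step 4: padding, and enforcing the forced knots.** To pad the series, append zeros. Put the former last point and all new interior points in $F$. The new points are then fitted perfectly, and no cost changes.

Finally, add to the data the vector with entries
$$\sum_{\tau\in F}\Theta_\tau\,(t-\tau)_+ .$$
It lies in $V(F)$, so it changes no cost with $K\supseteq F$. Take each $|\Theta_\tau|$ large enough that $(Dy(u))_\tau^2>420\,T$ for all $u\in[-1,2]$.

If $K$ omits some $\tau\in F$, the Cauchy–Schwarz inequality gives
$$\mathrm{Cost}(K;y(u))\ge(Dy(u))_\tau^2/6>70\,T.$$
This exceeds the cost of placing a knot at every interior point. So every minimizer of the unrestricted problem contains $F$, and (b) follows. Every step takes polynomial time, which gives (a).

For (c), note that $-1$ and $2$ belong to $F$. The vector $\nu$ is symmetric and orthogonal to affine functions, so it has the same inner product with $(t+1)_+$ as with $(t-2)_+$. For $h\ge3$ this inner product is nonzero, because $(t-2)_+$ vanishes on the left window and has positive least squares slope on the right window. We can give $\Theta_{-1}+\Theta_2$ any rational value while keeping both terms large in absolute value. Thus we can make $\nu^\top y(u_0)=0$. ∎

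## D Proofs of Theorems 2 and 3

Given $\kappa\in(0,1/4]$, call a point $u\in J_\varepsilon$ *interior* if its distance from both ends of $J_\varepsilon$ is at least $\kappa|J_\varepsilon|$. Choose $m=O(n+\log(1/\kappa))$ so that
$$C_*\delta\le\kappa\omega_*^n/2. \tag{16}$$

By (5), every $\xi\in J_\varepsilon$ with $\xi_n\in[\kappa/2,1-\kappa/2]$ is then regular. These points form an interval, and $U_\varepsilon$ moves its ends by at most $C_*\delta\le\kappa|J_\varepsilon|/2$. Its image therefore contains every interior point of $J_\varepsilon$. So Proposition 6(b) applies at all interior points.

In both proofs we use Proposition 6(c), so that $\phi=(u-u_0)s_1\|\nu\|^2$. We regard $\mathcal S$ as a set of values of $u$. The null distribution of $u$ is normal with mean $u_0$, and we can give it any variance by choosing $\sigma^2$.

### D.1 Proof of Theorem 2

Take $\kappa=1/4$, so that $m=O(n)$. Since $T\ge Ch$, we can take $n\ge c\sqrt T$. Set $w_1=-1$, $w_n=2$ and all other weights zero. Choose $\sigma$ so that $u\sim N(u_0,1/n)$.

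Within $J_1$, an interior point belongs to $\mathcal S$ exactly when its last digit is $0$. Take any such point as the observed data.

Every cylinder of depth $n-1$ in $J_1$ meets both $\mathcal S$ and its complement. An interval contained in one of these two sets cannot contain such a cylinder, so it meets $J_1$ in length at most $2(1-\omega_*)^{n-1}$. The density of $u$ is at most $\sqrt n$, and
$$\Pr(u\notin J_1)\le2e^{-n\omega_*^2/8}.$$
The interval therefore has probability at most $2^{-cn}$.

For large $n$, the density varies by at most a factor of two on each of these cylinders. The set $\mathcal S$ occupies at least a fraction $\omega_*/2$ of the length of each. Hence
$$\Pr(u\in\mathcal S)\ge(\omega_*/4)\Pr(u\in J_1)\ge c.\qquad∎$$

### D.2 Proof of Theorem 3

In this proof, constants may depend on $\alpha$. We reduce from counting the perfect matchings of a bipartite graph, which is #P-hard (Valiant, 1979).

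**Step 1: from matchings to a tail probability.** Let the graph have vertices $1,\dots,2k$ and $E\ge k$ edges. If edge $l$ joins vertices $i$ and $i'$, give it the weight $W_l=(E+1)^i+(E+1)^{i'}$. Put $W=\sum_{i=1}^{2k}(E+1)^i$. Adding edge weights in base $E+1$ produces no carries. So a set of edges has total weight $W$ exactly when it is a perfect matching.

Let $B_1,\dots,B_E$ be independent binary variables with $\Pr(B_l=0)=\omega$, and define
$$P_b=\Pr\Big(\sum_lW_lB_l\ge b\Big).$$
Then
$$P_W-P_{W+1}=(1-\omega)^k\omega^{E-k}\times(\text{number of perfect matchings}).$$
It suffices to compute $P_b$ to within $\omega_*^E/5$ for $b=W$ and $b=W+1$. We use the same $m$, and hence the same known $\omega$, in both cases.

**Step 2: the dataset.** Let $j$ be a sufficiently large constant multiple of $E$. Put $n=j+E$ and $\kappa=\omega_*^{2j}$, and choose $m$ by (16).

Let $\bar\varepsilon\in\{0,1\}^j$ be a word whose cylinder contains $u_0$, so that $\bar\varepsilon_1=1$. The length $\ell=|J_{\bar\varepsilon}|$ satisfies
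$$\sqrt\kappa\le\ell\le(1-\omega_*)^j.$$

Choose $w\in\mathbb Z^n$ so that, for all patterns with $\varepsilon_1=1$,
$$w^\top\varepsilon=2\sum_lW_l\,\varepsilon_{j+l}-(2b-1)-2\Big(\sum_lW_l\Big)\,\#\{i\le j:\varepsilon_i\ne\bar\varepsilon_i\}.$$
This is possible because the right side is affine in $\varepsilon$ and its constant term can be absorbed into $w_1$. The value is odd, and so nonzero. It is positive exactly when $\varepsilon$ begins with $\bar\varepsilon$ and $\sum_lW_l\varepsilon_{j+l}\ge b$.

Let $A$ be the union of the cylinders of the patterns with $\varepsilon_1=1$ and $w^\top\varepsilon>0$. Then $A\subseteq J_{\bar\varepsilon}$, and $A$ has length $\ell P_b$. Within $J_1$, the complement of $\mathcal S$ agrees with $A$ except at non-interior points. These have total length at most $2\kappa\le2\ell^2$.

Choose a rational interior point $u_1$ with $\Delta=u_1-u_0\in[\sqrt\ell,2\sqrt\ell]$. To find one, take a rational point near the middle of this range, compute its cylinder, and move it by at most $\kappa$ if necessary. For small $\ell$, we have $u_1\in J_1\setminus J_{\bar\varepsilon}$.

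Let $y=y(u_1)$. Proposition 6 shows that $\hat\tau\in\mathcal M(y)$ and gives $\mathcal M(y)$ explicitly.

**Step 3: the $p$-value.** Let $\bar\Phi$ be the standard normal upper tail. Fix rationals $0<z_0<z_1$ with $2\bar\Phi(z_0)>\alpha>2\bar\Phi(z_1)$. For rational $z\in[z_0,z_1]$, set
$$\sigma^2=s_1^2\|\nu\|^2\Delta^2/z^2.$$
This is rational, and it makes $u\sim N(u_0,\Delta^2/z^2)$.

The density of $u$ is $O(\ell^{-1/2})$, so the non-interior points have probability $O(\ell^{3/2})$. The complement of $J_1$ has probability at most $2e^{-c/\ell}$. On $J_{\bar\varepsilon}$, the density equals $\{1+O(\ell)\}\,z/(\Delta\sqrt{2\pi})$. Therefore
$$\Pr(u\in\mathcal S)=1-\vartheta(z)+O(\ell^{3/2}),\qquad \vartheta(z)=\frac{z\,\ell P_b}{\Delta\sqrt{2\pi}}=O(\sqrt\ell).$$

The event $|u-u_0|\ge\Delta$ is disjoint from $A$. So the $p$-value (3) is
$$p(z)=\frac{2\bar\Phi(z)}{1-\vartheta(z)}+O(\ell^{3/2}), \tag{17}$$
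uniformly over $z\in[z_0,z_1]$.

**Step 4: recovering $P_b$.** For small $\ell$, equation (17) gives $p(z_0)>\alpha\ge p(z_1)$. Bisection, with $O(\log(1/\ell))$ queries of the form "is $p\le\alpha$?", finds $z<z'\le z+\ell^2$ such that $p(z)>\alpha\ge p(z')$.

The main term in (17) has bounded derivative in $z$. Hence
$$\frac{2\bar\Phi(z)}{1-\vartheta(z)}=\alpha+O(\ell^{3/2}).$$
Solving for $P_b$ gives
$$P_b=\frac{\Delta\sqrt{2\pi}}{z\,\ell}\left(1-\frac{2\bar\Phi(z)}{\alpha}\right)+O(\ell).$$
The explicit term can be evaluated to within $\ell$ in polynomial time, using power series.

Since $\ell\le(1-\omega_*)^j$, taking $j$ to be a large enough multiple of $E$ makes the total error less than $\omega_*^E/5$. The number of queries and the size of each are polynomial in the size of the graph. This completes the reduction. ∎
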